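# The Learning Capacity of the Empirical Average Is Quantized

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning capacity of an algorithm is its largest expected generalization risk over all distributions and all bounded losses. For the average of $m$ bits, it is asymptotic to $1/\sqrt{2\pi m}$. We ask how it changes when the observations have more digits, and we find that it grows in steps. For observations in $\{0,\dots,N\}^d$, the capacity of the exact average is asymptotic to $\sqrt{r/(2\pi m)}$, where $r=d+\lfloor 2d\log N/\log m\rfloor$, except in narrow windows around the steps. The same law governs all algorithms with finite memory. With $K$ states and $r=\lfloor 2\log K/\log m\rfloor$, the largest capacity is $\sqrt{r/(2\pi m)}$ for mergeable summaries and $\sqrt{r/(4m)}$ for arbitrary one-pass algorithms, to first order. The integer $r$ comes from a maximum principle, which shows that a bounded martingale with few states has increments of nearly low rank.

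**Keywords:** learning capacity; uniform generalization; finite precision; streaming algorithms; martingales; information leakage

## 1. Introduction

### 1.1. The Empirical Average

Suppose that an algorithm $\mathcal L$ selects a hypothesis $\mathbf h$ using i.i.d. observations $\mathbf z_1,\dots,\mathbf z_m\sim p$, and let $\hat{\mathbf z}$ be one of these observations chosen uniformly. The *variational information* $\mathcal J(\hat{\mathbf z};\mathbf h)$ is the total variation distance between the law of $(\hat{\mathbf z},\mathbf h)$ and the product of its marginals. Alabdulmohsin [1] showed that it equals the largest expected generalization risk over all losses with values in $[0,1]$. He defined the *learning capacity* by
$$C(\mathcal L)=\sup_p\mathcal J(\hat{\mathbf z};\mathbf h).$$

The first example in [1] is the average of $m$ bits, for which $C(\mathcal L)\sim1/\sqrt{2\pi m}$. The exact average of real numbers has capacity 1, since a sum of rationally independent numbers identifies its terms. Recorded data lie between these two cases. What is the capacity of the average when the observations belong to $\{0,\dots,N\}$?

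Two general bounds apply. The size of the domain gives $\sqrt{N/(2\pi m)}$ to first order for fixed $N$, and the size of the hypothesis space gives $\sqrt{\log(mN+1)/(2m)}$ ([1], Corollary 2 and Theorem 6). Both increase steadily with $N$. We will prove that, for $N=\lfloor m^\gamma\rfloor$,
$$\lim_{m\to\infty}2\pi m\,C(\mathcal L)^2=\begin{cases}1,&0\le\gamma<1/2,\\2,&1/2<\gamma<1,\\3,&1<\gamma<3/2,\end{cases}\tag{1}$$
and so on. Thus, observations with $m^{0.49}$ levels leak no more through their average, to first order, than bits do. With $m^{0.51}$ levels, the worst-case leakage is larger by a factor of $\sqrt2$.

### 1.2. Types of Finite-Memory Algorithms

The lower bound in Equation (1) holds because one integer can store several counters. The difficulty is the upper bound, since $p$ may have polynomially many atoms whose positions and masses depend on $m$. We prove it for every algorithm of the following two types, with a constant that depends on the type.

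**Definition 1** (One-Pass Algorithm)**.** *A one-pass algorithm with $K$ states has a state space $\mathcal W$ with $|\mathcal W|\le K$ and a fixed initial state $\mathbf w_0$. At time $i$, it draws $\mathbf w_i$ from a distribution determined by $(i,\mathbf w_{i-1},\mathbf z_i)$. Its hypothesis is generated from $\mathbf w_m$.*

**Definition 2** (Mergeable Algorithm)**.** *A one-pass algorithm is mergeable if $(\mathcal W,\circ)$ is a monoid and $\mathbf w_i=\psi(\mathbf z_1)\circ\cdots\circ\psi(\mathbf z_i)$ for some map $\psi$.*

The domain is arbitrary in both definitions. We write $C_{\rm one}(m,K)$ and $C_{\rm mer}(m,K)$ for the supremum of $C(\mathcal L)$ over each class.

### 1.3. Paper Outline

Section 4 gives finite-sample upper bounds for both classes. The main step is to show that, with substantially fewer than $m^{(r+1)/2}$ states, the conditional expectation of the final loss function can diffuse in only $r$ directions at a time. The directions may depend on the time and on the state.

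Section 5 gives matching constructions and states the main results. Theorem 3 determines $C_{\rm one}$ and $C_{\rm mer}$ to first order, and Theorem 4 does the same for the average in $d$ dimensions. These theorems leave out windows of polylogarithmic relative width around the steps. We return to those windows in Section 7.

## 2. Notation

Logarithms are natural, and $c$ denotes an absolute constant whose value may change between lines. Observations, states, and hypotheses are written in boldface. Once $p$ is fixed, $\langle f,g\rangle=\int fg\,dp$, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(p)$ and $L^2(p)$. Distances to subspaces are Euclidean. Throughout,
$$M=\lceil\sqrt m\log m\rceil .$$

We use two elementary properties of $\mathcal J$. First, it satisfies the data processing inequality, so we may take $\mathbf h=\mathbf w_m$ when proving upper bounds. Second, the triangle inequality gives
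$$|\mathcal J(\hat{\mathbf z};\mathbf h)-\mathcal J(\hat{\mathbf z};\mathbf h')|\le2\,\mathbb P\{\mathbf h\ne\mathbf h'\}.\tag{2}$$

## 3. Related Work

Bounds based on mutual information [2,3] give a generalization risk of at most $\sqrt{\log K/(2m)}$ for $K$ hypotheses, as does Theorem 6 of [1]. They take no account of how the hypothesis is computed.

The leakage of an average has also been studied through membership attacks. For product distributions in $d$ dimensions, such attacks become effective when $d$ is comparable to $m$ [4,5]. Conversely, exact sums can be private under assumptions on the distribution [6]. The learning capacity permits no such assumptions, and the distributions that attain it on the higher steps exploit the arithmetic of the domain.

The closest lower bounds on memory concern the coin problem. Braverman, Garg, and Woodruff [7] proved that computing the majority of $m$ random bits with small constant error takes $\Omega(\log m)$ bits of memory. They also proved a direct sum theorem for several counters, and both results were extended to multiple passes in [8]. These arguments measure information under a specified input distribution and lose constant factors in the number of bits. Remark 1 shows that bounds on the entropy of the states cannot produce the steps found here.

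Braverman, Garg, and Zamir [9] tracked the acceptance probabilities of the states and showed that $m^{-1/3}$ is the critical bias for detection with little memory. Their exponent reappears in the case $r=0$ of Lemma 3. A cost of $\frac12\log m$ per parameter is also familiar from universal coding [10].

The proof of Lemma 3 adapts the contact-set argument behind the parabolic Aleksandrov–Bakelman–Pucci estimate of Krylov [11], which has a discrete version in [12]. We use Gaussian slopes so that the estimate does not depend on the ambient dimension. Lemma 2 borrows the device of sampling vectors in proportion to their distance from a span [13]. To our knowledge, the quantization of the capacity and the constants in Theorems 3 and 4 are new.

## 4. Upper Bounds on the Learning Capacity

### 4.1. Preliminary Definitions

Fix a distribution $p$. A *test* is a family $f=(f_w)_{w\in\mathcal W}$ of measurable functions from the domain to $[-1,1]$. Its *gain* is
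$$G(f)=\sum_{i=1}^m\mathbb E\big[f_{\mathbf h}(\mathbf z_i)-\langle f_{\mathbf h},1\rangle\big].$$
The dual formula for total variation, or equivalently Theorem 2 of [1], gives
$$2m\,\mathcal J(\hat{\mathbf z};\mathbf h)=\sup_fG(f).\tag{3}$$

**Definition 3** (Score)**.** *Let $\mathbf y$ take at most $K$ values and be generated from a block of $u$ i.i.d. observations. Let $q_y$ be the density, relative to $p$, of a uniformly chosen member of the block given $\mathbf y=y$. The score of the block is $\mu=\sqrt u\,(q_{\mathbf y}-1)$. Its surprise $\iota$ is the value of $-\log\mathbb P\{\mathbf y=y\}$ at $y=\mathbf y$.*

**Lemma 1** (Properties of the Score)**.**

1. *$\mathbb E\mu=0$, and $\mathbb E\langle\mu,\phi\rangle^2\le\|\phi\|_2^2$ for every $\phi\in L^2(p)$.*
2. *$\mu=\alpha+\beta$, where $\alpha$ and $\beta$ are determined by $\mathbf y$ and satisfy $\|\alpha\|_2^2\le4\iota$ and $\|\beta\|_1\le\iota/\sqrt u$.*
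3. *$\mathbb P\{\iota>\log K+t\}\le e^{-t}$ for all $t\ge0$.*

**Proof.** The proof is in Appendix A. □

For the rest of this section, let $m\ge3$ and $r\ge0$ be integers, and assume that $K\le m^{(r+1)/2}$. Put
$$B=(r+3)\log m,\qquad\epsilon=\Big(\frac K{m^{(r+1)/2}}\Big)^{1/(r+3)}=\frac{(mK)^{1/(r+3)}}{\sqrt m}.\tag{4}$$
Then $m^{-1/2}\le\epsilon\le1$ and $B\ge\max\{r,\,2\log(mK)\}$. By the last part of Lemma 1,
$$\mathbb E\iota^2\le B^2,\qquad\mathbb E(\iota-B)_+\le1/m.\tag{5}$$

We need two published inequalities.

**Fact 1** (Nemirovski's Inequality; see [14,15])**.** *If $Y_1,\dots,Y_n$ are martingale differences in $\mathbb R^K$ and $q\ge2$, then $\mathbb E\|\sum_jY_j\|_{\ell_q}^2\le(q-1)\sum_j\mathbb E\|Y_j\|_{\ell_q}^2$.*

Let $\nu_1,\dots,\nu_n$ be an adapted sequence in $L^1(p)$, and let $\bar\nu_j$ be the conditional mean of $\nu_j$ given the past. Apply Fact 1 to $Y_j=(\langle\nu_j-\bar\nu_j,f_w\rangle)_w$ with $q=B$. Since $K^{1/B}\le e$, every test satisfies
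$$\mathbb E\max_w\Big|\Big\langle\sum_j(\nu_j-\bar\nu_j),f_w\Big\rangle\Big|\le2e\Big(B\sum_j\mathbb E\|\nu_j\|_1^2\Big)^{1/2}.\tag{6}$$

**Fact 2** (Mean Central Limit Theorem [16])**.** *Let $S$ be a sum of $n$ independent copies of a centered variable $X$ with variance $\sigma^2>0$. The Wasserstein-1 distance between $S/(\sigma\sqrt n)$ and a standard normal variable is at most $\mathbb E|X|^3/(\sigma^3\sqrt n)$.*

In particular, if $|X|\le b$, then
$$\big|\,\mathbb E|S|-\sigma\sqrt{2n/\pi}\,\big|\le b.\tag{7}$$

### 4.2. Martingales with Few States

The first lemma says that a random vector that is far from every $r$-dimensional subspace is rarely almost annihilated by a Gaussian functional.

**Lemma 2** (Small Balls)**.** *Let $(\Delta,a)$ be a finitely valued random pair, where $\Delta$ lies in a Euclidean space and $a$ is real. Suppose that $\mathbb E\operatorname{dist}(\Delta,U)\ge\rho>0$ for every subspace $U$ of dimension at most $r$. If $\xi$ is a standard Gaussian vector, then for all $t>0$,*
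$$\mathbb P_\xi\big\{\mathbb E_{\Delta,a}|a+\langle\xi,\Delta\rangle|\le t\rho\big\}\le(4t)^{r+1}.$$

**Proof.** The proof is in Appendix B. □

**Lemma 3** (Few States Force Low Rank)**.** *Let $\mathbf x_0,\dots,\mathbf x_n$ be a Markov chain with a fixed initial state and at most $K$ states at each time. Let $F_j(\mathbf x_j)$ be a martingale, with respect to this chain, in the unit ball of a Euclidean space. Denote its increments by $\Delta_j$, and define*
$$\rho_j(x)=\min_{\dim U\le r}\mathbb E\big[\operatorname{dist}(\Delta_j,U)\mid\mathbf x_{j-1}=x\big].$$
*Then*
$$\sum_{j=1}^n\mathbb E\,\rho_j(\mathbf x_{j-1})\le\big(2+8\sqrt{2\log K}\big)(nK)^{1/(r+3)}.$$

**Proof.** We consider only states of positive probability. Put $\Lambda=(nK)^{1/(r+3)}$ and $g_j=\rho_j\,\mathbb I\{\rho_j\le1/\Lambda\}$. Martingale increments are orthogonal, so
$$\sum_j\mathbb E(\rho_j-g_j)\le\Lambda\sum_j\mathbb E\rho_j^2\le\Lambda\sum_j\mathbb E\|\Delta_j\|^2\le\Lambda.\tag{8}$$
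It remains to bound $V_0(\mathbf x_0)$, where $V_j(x)=\mathbb E[\sum_{i>j}g_i(\mathbf x_{i-1})\mid\mathbf x_j=x]$. For a standard Gaussian vector $\xi$, define
$$\Phi_j(\xi)=\max_x\big\{V_j(x)+8\Lambda\langle\xi,F_j(x)\rangle\big\}.$$
We have $\mathbb E\Phi_0=V_0(\mathbf x_0)$. Since $V_n=0$, the Gaussian maximal inequality gives $\mathbb E\Phi_n\le8\Lambda\sqrt{2\log K}$.

Fix $\xi$ and a state $x$ at time $j-1$. Conditionally on $\mathbf x_{j-1}=x$, the variable
$$Y=V_j(\mathbf x_j)-V_{j-1}(x)+g_j(x)+8\Lambda\langle\xi,\Delta_j\rangle$$
has mean zero. Let $R_{j,x}(\xi)$ be the conditional mean of $|Y|$. Some successor of $x$ then has $Y\ge R_{j,x}(\xi)/2$. If $x$ attains the maximum in $\Phi_{j-1}$, this successor shows that
$$\Phi_j\ge\Phi_{j-1}-g_j(x)+R_{j,x}(\xi)/2 .$$
Consequently,
$$\Phi_{j-1}-\Phi_j\le\sum_xg_j(x)\,\mathbb I\{R_{j,x}(\xi)\le2g_j(x)\}.$$

If $g_j(x)>0$, then $g_j(x)=\rho_j(x)\le1/\Lambda$. Lemma 2, applied to $Y/(8\Lambda)$ with $t=1/(4\Lambda)$, shows that the event in the indicator has probability at most $\Lambda^{-(r+1)}$. Taking expectations and summing over $j$ gives
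$$V_0(\mathbf x_0)\le8\Lambda\sqrt{2\log K}+nK\Lambda^{-(r+2)}=\big(8\sqrt{2\log K}+1\big)\Lambda .$$
Adding Equation (8) proves the lemma. □

Orthogonality alone bounds the sum in Lemma 3 by $\sqrt n$. The lemma improves on this when $K$ is sufficiently far below $n^{(r+1)/2}$, which is the number of states used by a random walk in $r+1$ dimensions.

### 4.3. One-Pass Algorithms

**Theorem 1.** *Consider a one-pass algorithm with $K\le m^{(r+1)/2}$ states. For every distribution $p$ and every test $f$, with $s^2=\mathbb E\|f_{\mathbf h}\|_2^2$,*
$$G(f)\le\sqrt m\,\big(s\sqrt r+cB^{3/2}\epsilon^{1/3}\big).$$
*In particular, $2\sqrt m\,C_{\rm one}(m,K)\le\sqrt r+cB^{3/2}\epsilon^{1/3}$.*

**Proof.** Let $u=\lceil\epsilon^{-4/3}\rceil\le m$ and $n=\lceil m/u\rceil$. Append independent observations that the algorithm ignores until there are $n$ blocks of length $u$. This does not change the gain.

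The states $\mathbf x_j=\mathbf w_{ju}$ form a Markov chain. Conditionally on $\mathbf x_{j-1}$, apply Definition 3 and Lemma 1 to block $j$ with $\mathbf y=\mathbf x_j$. This defines $\mu_j$, $\iota_j$, $\alpha_j$, and $\beta_j$.

Let $F_j=\mathbb E[f_{\mathbf x_n}\mid\mathbf x_j]$ and $\Delta_j=F_j-F_{j-1}$. This martingale lies in the unit ball of the span of the $f_w$ in $L^2(p)$, and
$$\sum_j\mathbb E\|\Delta_j\|_2^2\le s^2\le1.\tag{9}$$
Given all of $\mathbf x_0,\dots,\mathbf x_n$, the law of block $j$ depends only on $(\mathbf x_{j-1},\mathbf x_j)$. Since $\mathbb E[\mu_j\mid\mathbf x_{j-1}]=0$, it follows that
$$G(f)=\sqrt u\sum_j\mathbb E\langle\mu_j,F_n\rangle=\sqrt u\sum_j\mathbb E\langle\mu_j,\Delta_j\rangle.\tag{10}$$

Choose a subspace attaining $\rho_j(\mathbf x_{j-1})$ in Lemma 3. Let $\Pi_j$ be the orthogonal projection onto it, let $(\phi_{j,i})_i$ be an orthonormal basis of it, and set
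$$A_j=\Big\{z:\sum_i\phi_{j,i}(z)^2\le\sqrt u\Big\}.$$
These objects depend only on $j$ and $\mathbf x_{j-1}$. Markov's inequality gives $p(A_j^c)\le r/\sqrt u$. On $A_j$, we have $|\Pi_j\Delta_j|\le u^{1/4}\|\Delta_j\|_2$. Dropping the index $j$, write
$$\langle\mu,\Delta\rangle=\langle\mu1_A,\Pi\Delta\rangle-\langle\beta1_A,\Pi\Delta\rangle+\langle\alpha1_A,\Delta-\Pi\Delta\rangle+\langle\alpha1_{A^c}+\beta,\Delta\rangle.$$
Let $S_1,\dots,S_4$ be the expectations of these four terms, summed over $j$.

*First term.* This term is at most $\|\Delta_j\|_2\big(\sum_i\langle\mu_j,\phi_{j,i}1_{A_j}\rangle^2\big)^{1/2}$. By Lemma 1, the sum over $i$ has conditional mean at most $r$. The Cauchy–Schwarz inequality and Equation (9) give
$$S_1\le s\sqrt{nr}.$$

*Second term.* Its absolute value is at most $u^{-1/4}\iota_j\|\Delta_j\|_2$. By Equations (5) and (9),
$$S_2\le B\sqrt n\,u^{-1/4}.$$

*Third term.* This term is at most $2\sqrt{\iota_j}\,\|\Delta_j-\Pi_j\Delta_j\|_2$. We use $\sqrt\iota\le\sqrt B+\sqrt{(\iota-B)_+}$, followed by Equations (5) and (9) and Lemma 3, to obtain
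$$S_3\le2\sqrt B\sum_j\mathbb E\rho_j+2\sqrt{n/m}\le cB(mK)^{1/(r+3)}=cB\epsilon\sqrt m.$$

*Fourth term.* Put $\nu_j=\alpha_j1_{A_j^c}+\beta_j$. Then $\|\nu_j\|_1\le2\sqrt{r\iota_j}\,u^{-1/4}+\iota_ju^{-1/2}$, so $\mathbb E\|\nu_j\|_1^2\le9B^2u^{-1/2}$. The martingale property gives $\mathbb E\langle\nu_j,\Delta_j\rangle=\mathbb E\langle\nu_j-\bar\nu_j,f_{\mathbf x_n}\rangle$. Hence, by Equation (6),
$$S_4\le6eB^{3/2}\sqrt n\,u^{-1/4}.$$

Substitute these bounds into Equation (10). Since $nu\le m+u\le2m$,
$$\frac{G(f)}{\sqrt m}\le s\sqrt r\sqrt{1+u/m}+cB^{3/2}\big(u^{-1/4}+\epsilon\sqrt u\big).$$
Each of $u/m$, $u^{-1/4}$, and $\epsilon\sqrt u$ is at most $2\epsilon^{1/3}$. This proves the first claim, and Equation (3) gives the second. □

### 4.4. Mergeable Algorithms

A mergeable algorithm can summarize its blocks independently. The sum of their scores is then approximately Gaussian, which saves a factor of $\sqrt{2/\pi}$.

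**Theorem 2.** *If $K\le m^{(r+1)/2}$, then $\sqrt{2\pi m}\;C_{\rm mer}(m,K)\le\sqrt r+cB^{3/2}\epsilon^{1/11}$.*

**Proof.** The proof is in Appendix C. □

## 5. Quantization of the Learning Capacity

### 5.1. Sums That Store Counters

Call elements $v_1,\dots,v_r$ of an abelian group *$M$-independent* if $\sum_jt_jv_j\ne0$ for every nonzero integer vector $t$ with $\max_j|t_j|<M$.

**Proposition 1.** *Let $1\le r\le m^{o(1)}$, let $v_1,\dots,v_r$ be $M$-independent, and let $v_0$ be any element of the group. If $p$ is uniform on $\{v_0,v_0+v_1,\dots,v_0+v_r\}$ and $\mathbf h=\sum_i\mathbf z_i$, then*
$$\mathcal J(\hat{\mathbf z};\mathbf h)\ge\sqrt{\frac r{2\pi m}}-o\Big(\frac1{\sqrt m}\Big).$$

**Proof.** Let $\mathbf n=(\mathbf n_0,\dots,\mathbf n_r)$ be the histogram of the sample. By Hoeffding's inequality, $|\mathbf n_j-m/(r+1)|<M/2$ for all $j\ge1$, except with probability at most $2re^{-(\log m)^2/2}$. Distinct histograms with this property have distinct sums. Thus, $\mathbf n$ can be decoded from $\mathbf h$ with error probability $o(1/\sqrt m)$.

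Given $\mathbf n$, the observation $\hat{\mathbf z}$ has the empirical distribution. Equation (7), with $\sigma=\sqrt r/(r+1)$, gives
$$\mathcal J(\hat{\mathbf z};\mathbf n)=\frac1{2m}\sum_{j=0}^r\mathbb E\Big|\mathbf n_j-\frac m{r+1}\Big|\ge\sqrt{\frac r{2\pi m}}-\frac{r+1}{2m}.$$
This is the lazy-learner computation of [1], with an explicit error term. Equation (2) and data processing finish the proof. □

### 5.2. Sequential Tests

A general one-pass algorithm can leak more by reusing its counters. It runs a sequential test [17] on one cell of the domain, stores the outcome in one bit, and moves the counter to another cell. Every completed test ends at the same distance from zero, so the factor $\sqrt{2/\pi}$ disappears.

**Proposition 2.** *Let $1\le r\le m^{o(1)}$. For large $m$, some deterministic one-pass algorithm with at most $M^r$ states satisfies $C(\mathcal L)\ge(1-o(1))\sqrt{r/(4m)}$.*

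**Proof.** The proof is in Appendix D. □

### 5.3. Finite Memory

**Theorem 3.** *Let $m\to\infty$, and let $K$ depend on $m$.*

1. *If $r\ge0$ is a fixed integer and $M^r\le K\le m^{(r+1)/2}(\log m)^{-17(r+3)}$, then*
$$4m\,C_{\rm one}(m,K)^2\to r\qquad\text{and}\qquad2\pi m\,C_{\rm mer}(m,K)^2\to r.$$
2. *If $\theta=2\log K/\log m$ tends to infinity and $\theta\le m^{o(1)}$, then both quantities are asymptotic to $\theta$.*

**Proof.** In the first case, $\epsilon\le(\log m)^{-17}$ and $B=O(\log m)$. Since $17/11>3/2$, the error terms in Theorems 1 and 2 vanish. For $r\ge1$, the lower bounds follow from Proposition 2 and from Proposition 1 applied to the standard generators of $(\mathbb Z/M\mathbb Z)^r$.

In the second case, fix $\eta>0$ and take $r=\lceil(1+\eta)\theta\rceil$ in Theorems 1 and 2. Then $B=m^{o(1)}$ and
$$\frac{\log\epsilon}{\log m}=\frac{\theta-r-1}{2r+6}\to-\frac\eta{2+2\eta},$$
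so the error terms vanish again. Letting $\eta\to0$ gives the upper bounds. For the lower bounds, use the two propositions with $r=\lfloor\log K/\log M\rfloor\sim\theta$. □

Corollary 2 of [1] bounds the capacity on a domain of $r+1$ points by $\sqrt{r/(2\pi m)}$ to first order. For mergeable algorithms, a memory of $K$ states therefore acts like a domain of size $1+\lfloor2\log K/\log m\rfloor$, however large the actual domain is. Allowing general one-pass updates multiplies the capacity by $\sqrt{\pi/2}$ on every nonzero step.

**Remark 1.** *Theorem 6 of [1] remains true when $\log K$ is replaced by entropy, but Theorem 3 does not. Toss a fair coin, run the algorithm of Proposition 2 with $r=1$ on heads, and ignore the data on tails. Every state has entropy at most $(\frac14+o(1))\log m$, and the capacity is at least $(1-o(1))/(4\sqrt m)$. With $m^{1/4+o(1)}$ states, however, the capacity is $o(1/\sqrt m)$.*

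### 5.4. The Empirical Average

We can now answer the question of Section 1.1 in any dimension.

**Theorem 4.** *Let $\mathcal L$ output the exact average of $m$ observations in $\{0,\dots,N\}^d$, where $N\ge1$, and let $m\to\infty$.*

1. *If $d\ge1$ and $k\ge0$ are fixed integers and*
$$(\sqrt m\log^2m)^k\le N^d\le m^{(k+1)/2}(\log m)^{-18(d+k+3)},$$
*then*
$$C(\mathcal L)\sim\sqrt{\frac{d+k}{2\pi m}}.$$
2. *If $\theta=d(1+2\log N/\log m)$ tends to infinity and $\theta\le m^{o(1)}$, then $C(\mathcal L)\sim\sqrt{\theta/(2\pi m)}$.*

**Proof.** We may replace the average by the sum.

*Upper bound.* Fix $p$. By Hoeffding's inequality, every coordinate of the sum is at distance less than $NM/2$ from its mean, except with probability at most $2de^{-(\log m)^2/2}$. Outside this event, the sum is determined by $p$ and its residue modulo $NM$. The residue is computed by a mergeable algorithm with $K=(NM)^d$ states. By Equation (2),
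$$C(\mathcal L)\le C_{\rm mer}\big(m,(NM)^d\big)+o(1/\sqrt m).$$

In the first case, put $r=d+k$. Then $K\le m^{(r+1)/2}(\log m)^{-17(r+3)}$ for large $m$, so the error term in Theorem 2 vanishes. In the second case, $2\log K/\log m\sim\theta$, and the second part of Theorem 3 applies.

*Lower bound.* By Proposition 1, it suffices to find $d+k$ vectors that are $M$-independent and whose translates, together with $v_0$, fit in the domain. For $k=0$, take $v_0=0$ and the coordinate vectors $e_1,\dots,e_d$.

Now let $k\ge1$, put $b=N-1$, and suppose that $M^k\le b^d$. In the first case of the theorem, this holds for large $m$. Define
$$v_0=(1,\dots,1),\qquad v_i=be_i-e_{i+1}\quad(1\le i<d),\qquad v_d=be_d.$$
For $1\le j\le k$, let $v_{d+j}$ be the vector of the $d$ base-$b$ digits of $M^{j-1}$, least significant first. The points $v_0$ and $v_0+v_i$ all lie in $\{0,\dots,N\}^d$.

Suppose that $\sum_{i\ge1}t_iv_i=0$ for integers $|t_i|<M$. Applying the linear map $x\mapsto\sum_ix_ib^{i-1}$ gives
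$$t_db^d+\sum_{j=1}^kt_{d+j}M^{j-1}=0.$$
The sum over $j$ is a multiple of $b^d$ with absolute value less than $M^k\le b^d$, so it is zero. Reducing it modulo $M$ repeatedly shows that $t_{d+1}=\dots=t_{d+k}=0$. The remaining coefficients vanish because $v_1,\dots,v_d$ are linearly independent. This proves the first case.

In the second case, use the same construction with the largest $k$ for which $M^k\le\max\{1,N-1\}^d$. Then $k\ge d\log(N/2)/\log M-1$, so $d+k\ge(1-o(1))\theta$. □

**Example 1.** *For $d=1$ and $N=\lfloor m^{3/4}\rfloor$, the uniform distribution on $\{0,1,M\}$ attains the capacity $1/\sqrt{\pi m}$ to first order. No distribution on the $N+1$ available values does better.*

## 6. Concluding Remarks

The learning capacity of the empirical average is governed by the number of counters of range about $\sqrt m$ that fit in the sum. A fraction of a counter contributes nothing to first order. This is a consequence of finite memory alone, since it holds for all randomized, time-dependent one-pass algorithms on all domains. The additive structure of the average determines only the constant $1/\sqrt{2\pi}$.

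## 7. Further Research Directions

### 7.1. The Shape of a Step

We have not optimized the powers of $\log m$ in Theorems 3 and 4, and our results do not determine the capacity inside the excluded windows. For $d=1$ and $N\sim\lambda\sqrt m$, monotonicity in $N$ places every limit point of $2\pi m\,C(\mathcal L)^2$ in $[1,2]$. Does the limit exist, and is it attained by distributions with boundedly many atoms?

### 7.2. Polynomially Many Counters

Our error terms grow with $r$, which is why we require $\theta\le m^{o(1)}$. Is $C_{\rm one}/C_{\rm mer}$ still asymptotic to $\sqrt{\pi/2}$ when $\log K=m^\gamma$ with $0<\gamma<1$?

## Appendix A. Proof of Lemma 1

Averaging $q_{\mathbf y}$ gives the constant 1, so $\mathbb E\mu=0$. Moreover,
$$\langle\mu,\phi\rangle=\mathbb E\Big[u^{-1/2}\sum_{i=1}^u\big(\phi(\mathbf z_i)-\langle\phi,1\rangle\big)\,\Big|\,\mathbf y\Big].$$
The sum has variance at most $\|\phi\|_2^2$ after normalization, so Jensen's inequality proves the first part.

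Given $\mathbf y$, the block has density at most $e^\iota$ relative to $p^u$. Its Kullback–Leibler divergence from $p^u$ is therefore at most $\iota$. Divergence from a product measure is at least the sum of the marginal divergences. By convexity, $\int q_{\mathbf y}\log q_{\mathbf y}\,dp\le\iota/u$.

For any probability density $q$, Jensen's inequality gives
$$\int q\log q\,dp\ge-2\log\int\sqrt q\,dp\ge2-2\int\sqrt q\,dp=\|\sqrt q-1\|_2^2.$$
The second part follows with $\alpha=2\sqrt u\,(\sqrt{q_{\mathbf y}}-1)$ and $\beta=\sqrt u\,(\sqrt{q_{\mathbf y}}-1)^2$.

Finally, the event in the third part consists of at most $K$ values of $\mathbf y$, each of probability less than $e^{-t}/K$.

## Appendix B. Proof of Lemma 2

Independently of $\xi$, draw pairs $(\Delta_i,a_i)$ for $i=1,\dots,r+1$ in succession. Let $U_{i-1}$ be the span of the vectors drawn before step $i$. At step $i$, use the law of $(\Delta,a)$ reweighted in proportion to $\operatorname{dist}(\Delta,U_{i-1})$. The normalizing constant is at least $\rho$, and the chosen vector is outside $U_{i-1}$. Define
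$$X_i=\frac{|a_i+\langle\xi,\Delta_i\rangle|}{\operatorname{dist}(\Delta_i,U_{i-1})},\qquad E=\{X_i\le2t\text{ for all }i\}.$$
Let $P$ be the probability in the statement of the lemma.

First, fix a vector $\xi$ with $\mathbb E|a+\langle\xi,\Delta\rangle|\le t\rho$. The weight cancels the denominator of $X_i$, so $X_i$ has conditional mean at most $t$ given the earlier draws. By Markov's inequality, $X_i\le2t$ with conditional probability at least $1/2$. Hence $\mathbb P(E)\ge2^{-(r+1)}P$.

Next, fix the draws. Let $\xi_1,\dots,\xi_{r+1}$ be the coordinates of $\xi$ along the Gram–Schmidt orthonormalization of $\Delta_1,\dots,\Delta_{r+1}$. These are independent standard normal variables, and $X_i=|\xi_i+b_i|$, where $b_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. The normal density is below $1/2$, so $X_i\le2t$ has conditional probability at most $2t$. Hence $\mathbb P(E)\le(2t)^{r+1}$.

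Comparing the two bounds gives $P\le(4t)^{r+1}$.

## Appendix C. Proof of Theorem 2

Put $T=\epsilon^{-1/11}$, so that $m\ge T^{22}$. If $T<2$, the claim follows from Theorem 1 by increasing $c$, because $r\le B$. Assume that $T\ge2$, and set $n=\lceil T^4\rceil$ and $u=\lfloor m/n\rfloor$. Then $u\ge m/(4T^4)\ge T^2$.

Divide the sample into $n$ consecutive blocks of length $u$ and fewer than $n$ remaining observations. Let $\mathbf y_j$ be the monoid product over block $j$, and let $\mu_j$ be its score. These scores are i.i.d. and centered. The final state is determined by the $\mathbf y_j$ and the remaining observations. Therefore, every test satisfies
$$G(f)\le\sqrt u\;\mathbb E\Big\langle\sum_j\mu_j,f_{\mathbf h}\Big\rangle+2n.\tag{A1}$$

Let $\chi_j$ be $\mu_j$ clipped pointwise to $[-T,T]$. Put $\nu_j=\mu_j-\chi_j$ and $\kappa^2=\mathbb E\|\chi_1\|_2^2$. Since the scores are centered,
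$$\sum_j\mu_j=\sum_j(\chi_j-\mathbb E\chi_j)+\sum_j(\nu_j-\mathbb E\nu_j).$$

We first bound $\kappa$. The computation of $\mathbf y_1$ is a one-pass algorithm on $u$ observations. For this algorithm, the second parameter in Equation (4) is
$$\frac{(uK)^{1/(r+3)}}{\sqrt u}\le\epsilon\sqrt{m/u}\le2T^{-9}\le1.$$
Thus, Theorem 1 applies to it. The test $\chi_1/T$ has $s=\kappa/T$, and its gain is $\sqrt u\,\mathbb E\langle\mu_1,\chi_1\rangle/T\ge\sqrt u\,\kappa^2/T$. We conclude that $\kappa^2\le\kappa\sqrt r+cB^{3/2}T^{-2}$, and hence
$$\kappa\le\sqrt r+cB^{3/4}/T.\tag{A2}$$

Next, apply Equation (7) at each point of the domain and integrate. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\sum_j(\chi_j-\mathbb E\chi_j)\Big\|_1\le\kappa\sqrt{2n/\pi}+2T.\tag{A3}$$

For the remainders, Lemma 1 gives $|\nu_j|=(|\mu_j|-T)_+\le\alpha_j^2/(4T)+|\beta_j|$. Since $T\le\sqrt u$, we have $\|\nu_j\|_1\le2\iota_j/T$. Equations (5) and (6) now give
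$$\mathbb E\Big\langle\sum_j(\nu_j-\mathbb E\nu_j),f_{\mathbf h}\Big\rangle\le4eB^{3/2}\sqrt n/T.\tag{A4}$$

Combining Equations (A1)–(A4), and using $|f_{\mathbf h}|\le1$ and $nu\le m$, we obtain
$$\frac{G(f)}{\sqrt m}\le\sqrt{\frac{2r}\pi}+\frac{cB^{3/2}}T+\frac{2T}{\sqrt n}+\frac{2n}{\sqrt m}.$$
The last two terms are at most $2/T$ and $4/T^7$. Equation (3) completes the proof.

## Appendix D. Proof of Proposition 2

Let $Q=\lfloor\log\log m\rfloor$, $D=rQ$, and $a=\lfloor\sqrt{m/r}/Q\rfloor$. Both $Q$ and $a$ tend to infinity. Let $p$ be uniform on $\{1,\dots,D\}\times\{-1,+1\}$. We call the two coordinates of an observation its *cell* and its *label*.

The algorithm has $r$ counters, each assigned its own list of $Q$ cells. A counter starts at zero and adds the label of every observation in its current cell. When it reaches $\pm a$, it records the sign, resets to zero, and moves to the next cell. It stops when its list is exhausted.

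The state of a counter consists of at most $Q$ recorded signs and an integer in $(-a,a)$. The algorithm therefore has at most $(2^{Q+2}a)^r\le M^r$ states for large $m$.

Let $\mathbf h(x)$ be the recorded sign if cell $x$ is completed, the sign of the counter if $x$ is current at the end, and zero otherwise. Use the test $f_{\mathbf h}(x,y)=y\,\mathbf h(x)$, which has mean zero under $p$. If an observation arrives while its cell is not current, flipping its label does not change the run. Such observations contribute zero to the gain in expectation. The other observations contribute $a$ for each completed cell and a nonnegative amount for each current cell. Thus,
$$G(f)\ge ra\,\mathbb E J,\tag{A5}$$
where $J$ is the number of cells completed by the first counter.

Extend the sample to an infinite sequence. The times $\tau_1,\dots,\tau_Q$ that this counter spends on its cells are i.i.d. A simple random walk reaches $\pm a$ after a number of steps with mean $a^2$ and variance $\frac23a^2(a^2-1)$. Each step takes an independent geometric time with mean $D$. Therefore,
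$$\mathbb E\tau_1=a^2D,\qquad\operatorname{Var}\tau_1=a^2D(D-1)+\tfrac23a^2(a^2-1)D^2\le(\mathbb E\tau_1)^2.$$

Let $S=\tau_1+\dots+\tau_Q$, and note that $\mathbb ES=rQ^2a^2\le m$. The index $\min\{J+1,Q\}$ is a bounded stopping time, at which the partial sum of the $\tau_i$ is at least $\min\{m,S\}$. By Wald's identity,
$$(\mathbb EJ+1)\,\mathbb E\tau_1\ge\mathbb E\min\{m,S\}\ge\mathbb ES-\sqrt{\operatorname{Var}S}\ge(Q-\sqrt Q)\,\mathbb E\tau_1.$$
Equation (A5) now gives $G(f)\ge ra(Q-\sqrt Q-1)=(1-o(1))\sqrt{rm}$. The proposition follows from Equation (3).

## References

1. Alabdulmohsin, I. Towards a unified theory of learning and information. *Entropy* **2020**, *22*, 438.
2. Russo, D.; Zou, J. Controlling bias in adaptive data analysis using information theory. In Proceedings of AISTATS, 2016.
3. Xu, A.; Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. In Proceedings of NIPS, 2017.
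4. Sankararaman, S.; Obozinski, G.; Jordan, M.I.; Halperin, E. Genomic privacy and limits of individual detection in a pool. *Nat. Genet.* **2009**, *41*, 965–967.
5. Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; Vadhan, S. Robust traceability from trace amounts. In Proceedings of FOCS, 2015.
6. Bhaskar, R.; Bhowmick, A.; Goyal, V.; Laxman, S.; Thakurta, A. Noiseless database privacy. In Proceedings of ASIACRYPT, 2011.
7. Braverman, M.; Garg, S.; Woodruff, D.P. The coin problem with applications to data streams. In Proceedings of FOCS, 2020.
8. Braverman, M.; Garg, S.; Li, Q.; Wang, S.; Woodruff, D.P.; Zhang, J. A new information complexity measure for multi-pass streaming with applications. *arXiv* **2024**, arXiv:2403.20283.
9. Braverman, M.; Garg, S.; Zamir, O. Tight space complexity of the coin problem. In Proceedings of FOCS, 2021; ECCC TR21-083.
10. Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* **1984**, *30*, 629–636.
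11. Krylov, N.V. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Sib. Math. J.* **1976**, *17*, 226–236.
12. Kuo, H.-J.; Trudinger, N.S. On the discrete maximum principle for parabolic difference operators. *RAIRO Modél. Math. Anal. Numér.* **1993**, *27*, 719–737.
13. Deshpande, A.; Varadarajan, K. Sampling-based dimension reduction for subspace approximation. In Proceedings of STOC, 2007.
14. Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **1994**, *22*, 1679–1706.
15. Dümbgen, L.; van de Geer, S.A.; Veraar, M.C.; Wellner, J.A. Nemirovski's inequalities revisited. *Am. Math. Mon.* **2010**, *117*, 138–160.
16. Goldstein, L. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **2010**, *38*, 1672–1689.
17. Wald, A. Sequential tests of statistical hypotheses. *Ann. Math. Stat.* **1945**, *16*, 117–186.
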